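# THE BEST POSSIBLE CONVERGENCE RATE OF A SQUARE-ROOT WIDE NEIGHBORHOOD METHOD FOR STRICTLY COMPLEMENTARY SYMMETRIC OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study Kheirfam's wide neighborhood interior-point method for symmetric optimization, which has a fixed centering parameter $\tau$ and two free step sizes in $(0,1]$. We determine how fast the step sizes can make it converge, in the worst case over strictly complementary problems and starting points. The best asymptotic factor of gap reduction per iteration is $(1-2\sqrt\tau)^2$ for $\tau<1/4$ and $2\sqrt\tau-1$ for $\tau>1/4$. For $\tau=1/4$, the best iteration count is $\Theta(\sqrt{\log(1/\varepsilon)})$, and it is $\Theta(\log\log(1/\varepsilon))$ over problems with a unique optimal pair. The constants in these two bounds depend on the problem and the starting point. First, we attain these rates with an explicit step-size rule that keeps the global $O(\sqrt r\log(\mu_0/\varepsilon))$ bound. Then, we construct second-order cone problems on which no choice of step sizes does better. For linear optimization, our rule converges R-superlinearly for every $\tau\le1/4$.

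**Key words:** *symmetric optimization, wide neighborhood, lower bounds, step sizes, superlinear convergence*

**Mathematics Subject Classification:** *90C51*

## 1 Introduction

Symmetric optimization (SO) contains linear optimization (LO), second-order cone optimization and semidefinite optimization (SDO). The global theory of interior-point methods (IPMs) is much the same for all three. Ai and Zhang [1] gave separate step sizes to the negative and positive parts of the Newton direction, and obtained the short-step iteration bound in a wide neighborhood. Li and Terlaky [9] carried this over to SDO. Darvay and Takács [3] combined the splitting with Darvay's square-root transformation [2] of the centering equation. Kheirfam extended their method to SDO [6] and to SO [7], using Nesterov-Todd (NT) scaling [13]. For rank $r$ and parameters $\tau,\beta\le1/19$, the bound in [7] is $O(\sqrt r\log(\mu_0/\varepsilon))$ iterations. It is derived for one fixed pair of step sizes, although the method allows every pair in $(0,1]^2$ that keeps the iterate in the neighborhood.

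The usual way to improve the factor $\log(1/\varepsilon)$ is to change the search direction. Zhang et al. [19] let the centering parameter tend to zero, and the predictor-corrector variant in [1] uses a separate predictor. Kojima et al. [8] showed by an example that SDO presents an additional difficulty. They, and Luo et al. [10], obtained superlinear convergence under strict complementarity by forcing the iterates ever closer to the central path. Mohammad-Nezhad et al. [11] recently used higher-order predictors to replace strict complementarity by a regularity condition. For the primal affine scaling method in LO, Tsuchiya and Monteiro [18] showed that step sizes alone suffice, because one particular step size acts as a corrector. On the negative side, Todd and Ye [17] proved lower bounds in terms of the dimension, and Monteiro and Wright [12] showed that a broad class of IPMs cannot be superlinear without strict complementarity.

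These works lead us to ask how much can be gained from the freedom that [7] leaves in the step sizes. We answer this for strictly complementary problems and all $\tau,\beta\in(0,1)$. Put
$$
\rho_*(\tau)=\begin{cases}(1-2\sqrt\tau)^2,&\tau\le 1/4,\\ 2\sqrt\tau-1,&\tau\ge1/4.\end{cases}
$$

| Parameter | Strictly complementary problems | Iterations as $\varepsilon\to0$ |
|---|---|---|
| $\tau\ne1/4$ | all | $(1+o(1))\log(1/\varepsilon)/\log(1/\rho_*(\tau))$ |
| $\tau=1/4$ | all | $\Theta(\sqrt{\log(1/\varepsilon)})$ |
| $\tau=1/4$ | with a unique optimal pair | $\Theta(\log\log(1/\varepsilon))$ |

Each row makes two statements. An explicit rule attains the bound on every fixed problem of the class, from every starting point in the neighborhood. On some problem of the class, and from some starting point, no sequence of step sizes does better, even one chosen with knowledge of the solution. To our knowledge, no exact rate over all step sizes was previously known for a method of Ai-Zhang type.

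On LO problems our rule needs only $O(\sqrt{\log(1/\varepsilon)})$ iterations for every $\tau\le1/4$. In the parameter range of [7], the method can therefore be made superlinear on all LO problems, while on some second-order cone problems its rate cannot be below $\rho_*(1/19)>0.29$.

Section 2 collects the algebraic tools. Section 3 describes the method and our step-size rule. The upper bounds are proved in Section 4 and the lower bounds in Section 5. Section 6 contains some final remarks.

## 2 Euclidean Jordan Algebra

Our reference for this section is [4]. Let $(\mathcal J,\circ)$ be a Euclidean Jordan algebra of rank $r$, with identity $e$ and cone of squares $\mathcal K$. The eigenvalues of $x$ are $\lambda_1(x)\ge\dots\ge\lambda_r(x)$. We use $\langle x,s\rangle=\operatorname{Tr}(x\circ s)$ and the induced norm $\|\cdot\|$. The elements $x^+$ and $x^-$ arise by replacing each eigenvalue $\lambda$ by $\max\{\lambda,0\}$ and $\min\{\lambda,0\}$, respectively. We write $L_xs=x\circ s$ and $Q_x=2L_x^2-L_{x^2}$. For invertible $p$, the map $Q_p$ preserves $\mathcal K$, and
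$$
Q_p^{-1}=Q_{p^{-1}},\qquad Q_{Q_px}=Q_pQ_xQ_p,\qquad \det(Q_px)=(\det p)^2\det x .
$$
For $x\in\operatorname{int}\mathcal K$ we also have $(Q_px)^{-1}=Q_{p^{-1}}x^{-1}$ and $\nabla\log\det x=x^{-1}$.

**Lemma 2.1** ([15, Proposition 21]). *Let $x,s,p\in\operatorname{int}\mathcal K$. Replacing $(x,s)$ by $(Q_px,Q_{p^{-1}}s)$ does not change the eigenvalues of $Q_{x^{1/2}}s$.*

**Lemma 2.2** (see [16, Proposition 2.3 and (11)]).

*(i) If $s-x\in\mathcal K$, then $\lambda_i(x)\le\lambda_i(s)$ for all $i$.*

*(ii) If $x\in\mathcal K$, then the eigenvalues of $Q_{x^{1/2}}s$ are majorized by those of $x\circ s$. Hence $\sum_i\phi(\lambda_i(Q_{x^{1/2}}s))\le\sum_i\phi(\lambda_i(x\circ s))$ whenever $\phi$ is convex on an interval containing the eigenvalues of $x\circ s$.*

Let $f^2=f$ and $\bar f=e-f$. The eigenspaces of $L_f$ form the orthogonal Peirce decomposition $\mathcal J=\mathcal J_1\oplus\mathcal J_{1/2}\oplus\mathcal J_0$. The spaces $\mathcal J_1,\mathcal J_0$ are subalgebras, and we denote their cones by $\mathcal K_1,\mathcal K_0$. We need the following facts.

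- If $p\in\mathcal J_1\oplus\mathcal J_0$, then $Q_p$ preserves the three spaces.
- The map $Q_{f+t\bar f}$ multiplies them by $1,t,t^2$, respectively. For $t=-1$ it is an algebra automorphism.
- The projections of $\operatorname{int}\mathcal K$ on $\mathcal J_1$ and $\mathcal J_0$ are $\operatorname{int}\mathcal K_1$ and $\operatorname{int}\mathcal K_0$, and $\operatorname{int}\mathcal K_1+\operatorname{int}\mathcal K_0\subseteq\operatorname{int}\mathcal K$.

## 3 SO Problem and the New Step-Size Rule

Consider the pair
$$
\min\{\langle c,x\rangle:Ax=b,\ x\in\mathcal K\},\qquad \max\{b^Ty:A^Ty+s=c,\ s\in\mathcal K\},
$$
and assume that it has a strictly feasible point. We suppress $y$ and put $\mathcal L=\ker A$. Then $x$ ranges over a translate of $\mathcal L$, and $s$ ranges over $c+\mathcal L^\perp$. For each $\mu>0$ there is exactly one strictly feasible pair with $s=\mu x^{-1}$ [5], and these pairs form the central path. The problem is *strictly complementary* if some optimal pair satisfies $x^*+s^*\in\operatorname{int}\mathcal K$.

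For a strictly feasible pair, let $w\in\operatorname{int}\mathcal K$ be the NT point, defined by $Q_ws=x$. It depends smoothly on $(x,s)$. Set
$$
\mu=\frac{\langle x,s\rangle}{r},\qquad v=Q_{w^{-1/2}}x=Q_{w^{1/2}}s,\qquad u=\frac v{\sqrt\mu},\qquad q=1-\frac{\operatorname{Tr}u}{r}.
$$
Since $\|u\|^2=r$, we have $q=\|u-e\|^2/(2r)\in[0,1)$. By Lemma 2.1, $v^2$ has the eigenvalues of $Q_{x^{1/2}}s$.

Fix $\tau,\beta\in(0,1)$ and write $\theta=\sqrt\tau$. The neighborhood of [7] is
$$
\mathcal N=\{(x,s)\text{ strictly feasible}:\ \|(\theta e-u)^+\|\le\theta\sqrt\beta\}.
$$
Given $(\alpha_1,\alpha_2)\in(0,1]^2$, the next iterate is $(x',s')=(x+\Delta x,s+\Delta s)$. Here $(\Delta x,\Delta s)$ is the unique element of $\mathcal L\times\mathcal L^\perp$ with
$$
Q_{w^{-1/2}}\Delta x+Q_{w^{1/2}}\Delta s=2\sqrt\mu\,g,\qquad g=\alpha_1(\theta e-u)^-+\alpha_2(\theta e-u)^+. \tag{3.1}
$$
This is [7, (3.7)–(3.9)] after cancelling $L_v$. Primes on iterate quantities refer to the next iterate. A step is *admissible* if $(x',s')\in\mathcal N$. A *run* is any sequence of admissible steps from a point of $\mathcal N$.

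Put $\rho(t)=1-2t(1-\theta)$. Since $\langle\Delta x,\Delta s\rangle=0$,
$$
\frac{\mu'}\mu=1+\frac2r\langle u,g\rangle=\rho(\alpha_1)-2\alpha_1\theta q+E,\qquad E=\frac2r(\alpha_2-\alpha_1)\langle u,(\theta e-u)^+\rangle. \tag{3.2}
$$
Moreover, $g+\alpha_1u\in\mathcal K$, so that
$$
\mu'\ge(1-2\alpha_1)\mu. \tag{3.3}
$$

By a *step of size $t$* we mean the choice $\alpha_1=\alpha_2=t$. Such a step satisfies
$$
\Delta x+Q_w\Delta s=2t(\theta\sqrt\mu\,w-x),\qquad \mu'\le\rho(t)\mu. \tag{3.4}
$$
For $p\in\operatorname{int}\mathcal K$ and $\lambda>0$, the change of variables $(x,s)\mapsto(Q_px,\lambda Q_{p^{-1}}s)$ sends $w$ to $\lambda^{-1/2}Q_pw$. It therefore commutes with the step (3.4). It also preserves the eigenvalues of $u$.

Let $t^*=1/(2-\theta)$. We use three fixed schedules of step sizes, each a concatenation of blocks $j=1,2,\dots$

- **(S1)**, for $\tau\ne1/4$. Let $\bar t=\min\{2\theta,1\}$, so that $\rho(\bar t)=\rho_*(\tau)$. Block $j$ is $t^*$ followed by $j$ copies of $t_j=\bar t\,\big(1-\frac1{2\sqrt j}\big)$.
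- **(S2)**, for $\tau\le1/4$. Block $j$ is $(t^*,t_j)$, where $\rho(t_j)=(1-\theta/2)^j$.
- **(S3)**, for $\tau=1/4$. Block $j$ is $(t^*,t_j)$, where $\rho(t_j)=2^{-(7/6)^j}$.

All entries lie in $(0,1)$. The step $t^*$ serves as a corrector, in the spirit of [18]. Finally, put
$$
\ell=(1-\sqrt\beta)\theta,\qquad \omega=\tfrac12\sqrt\beta\,\ell^2(1-\theta)^2 .
$$

---

**Algorithm 1**

- **Step 1** Take $(x^0,s^0)\in\mathcal N$ and one of the schedules, and set $i=1$. Terminate as soon as an iterate has $\mu\le\varepsilon$.
- **Step 2** Perform $i^2$ steps with $\alpha_1=\omega/((1-\theta)\sqrt r)$ and $\alpha_2=\omega$.
- **Step 3** Perform $i^2$ steps of size $\omega/(ri)$.
- **Step 4** Follow the schedule from its first entry for as long as its steps are admissible.
- **Step 5** Discard the first inadmissible trial step, increase $i$ by one, and return to Step 2.

---

Figure 1. A step-size rule for the method of [7].

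A discarded trial costs no extra Newton system, since the two directions at that point are used in Step 2.

## 4 Analysis of the Algorithm

We begin with a sufficient condition for admissibility.

**Lemma 4.1.** *Let $(x,s)\in\mathcal N$. If $\|g\|^2\le\alpha_2\sqrt\beta\,\ell^2$ and $\mu'\le\mu$, then the step is admissible and*
$$
\operatorname{Tr}(v')/\sqrt\mu\ge\operatorname{Tr}(u+g)-\|g\|^2/\ell .
$$

*Proof.* Put $m=u+g$. Each eigenvalue of $m$ lies between $\theta$ and the corresponding eigenvalue of $u$. Hence $\lambda_r(m)\ge\ell$ and $(\theta e-m)^+=(1-\alpha_2)(\theta e-u)^+$. The two terms on the left of (3.1) are orthogonal, so
$$
Q_{w^{-1/2}}x'=\sqrt\mu\,(m+d),\qquad Q_{w^{1/2}}s'=\sqrt\mu\,(m-d)
$$
for some $d$ with $\|d\|=\|g\|<\ell$. Thus $m\pm d$ and their product $z=m^2-d^2$ lie in $\operatorname{int}\mathcal K$. By Lemma 2.2(i), the numbers $\lambda_i(m)-\sqrt{\lambda_i(z)}$ are nonnegative. Their sum is at most $\operatorname{Tr}(m^2-z)/\ell=\|g\|^2/\ell$.

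By Lemmas 2.1 and 2.2(ii), the eigenvalues of $v'^2/\mu$ are majorized by those of $z$. The convex function $-\sqrt\lambda$ gives the trace inequality. The convex function $((\theta-\sqrt\lambda)^+)^2$ gives
$$
\|(\theta e-v'/\sqrt\mu)^+\|\le\|(\theta e-\sqrt z)^+\|\le(1-\alpha_2)\theta\sqrt\beta+\|g\|^2/\ell\le\theta\sqrt\beta .
$$
Since $\mu'\le\mu$, the same bound holds with $u'$ in place of $v'/\sqrt\mu$. □

**Lemma 4.2.** *All steps in Steps 2 and 3 are admissible and decrease $\mu$. Those in Step 2 satisfy $\mu'\le(1-2(1-\tau)\omega/\sqrt r)\mu$. At the end of Step 3,*
$$
q\le \exp(-\omega\theta i/r)+\frac{4\omega}{ri\ell\theta}.
$$

*Proof.* In Step 2,
$$
\|g\|^2\le\alpha_1^2r+\alpha_2^2\le\frac{2\omega^2}{(1-\theta)^2}=\alpha_2\sqrt\beta\,\ell^2 .
$$
Also $\langle u,(\theta e-u)^+\rangle\le\theta\operatorname{Tr}(\theta e-u)^+\le\tau\sqrt r$. Now (3.2) gives the bound on $\mu'$, and Lemma 4.1 gives admissibility.

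In Step 3, with $t=\omega/(ri)$, we have $\|g\|^2\le2t^2r\le t\sqrt\beta\,\ell^2$ and $\mu'/\mu\le\rho(t)\le(1-t+t\theta)^2<1$. Lemma 4.1 gives admissibility and
$$
(1-q')(1-t+t\theta)\ge(1-t)(1-q)+t\theta-2t^2/\ell .
$$
Since $t\le1/2$, it follows that $q'\le(1-t\theta)q+4t^2/\ell$. Iterating this $i^2$ times proves the last claim. □

From here through Lemma 4.7, the problem is fixed and strictly complementary, and constants may depend on it. Choose $f$ with $f^2=f$ such that $x^*\in\operatorname{int}\mathcal K_1$ and $s^*\in\operatorname{int}\mathcal K_0$. We use the block rescaling familiar from the study of weighted paths in SDO [14]. For $\sigma>0$ let
$$
T_\sigma=Q_{f+\bar f/\sigma},\qquad \bar T_\sigma=Q_{f/\sigma+\bar f}=\sigma^{-2}T_\sigma^{-1}.
$$
Let $P_\sigma$ be the orthogonal projection onto $\mathcal L_\sigma=T_\sigma\mathcal L$, and note that $\mathcal L_\sigma^\perp=\bar T_\sigma\mathcal L^\perp$.

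**Lemma 4.3.** *(i) As $\sigma\to0$, we have $P_\sigma=P_0+O(\sigma)$, where $P_0$ is an orthogonal projection that commutes with $L_f$. Its range $\mathcal L_0$ satisfies*
$$
\mathcal L_0\cap\mathcal J_1=\mathcal L\cap\mathcal J_1,\qquad \mathcal L_0^\perp\cap\mathcal J_0=\mathcal L^\perp\cap\mathcal J_0 .
$$

*(ii) After a change of variables $(x,s)\mapsto(Q_px,Q_{p^{-1}}s)$, the pair $(f,\bar f)$ is optimal and $P_0e=\bar f$.*

*Proof.* (i) Take a basis of $\mathcal L\cap\mathcal J_1$, extend it to $\mathcal L\cap(\mathcal J_1\oplus\mathcal J_{1/2})$, and then to $\mathcal L$. Apply $T_\sigma$, $\sigma T_\sigma$ and $\sigma^2T_\sigma$ to the three groups of vectors, respectively. This gives a basis of $\mathcal L_\sigma$ that is polynomial in $\sigma$. At $\sigma=0$ it consists of the components of the three groups in $\mathcal J_1$, $\mathcal J_{1/2}$ and $\mathcal J_0$, respectively, and these are linearly independent.

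Let $\mathcal L_0$ be their span. Then $P_\sigma=P_0+O(\sigma)$, and $\mathcal L_0$ is the sum of its intersections with the Peirce spaces. Its part in $\mathcal J_1$ is $\mathcal L\cap\mathcal J_1$, and its part in $\mathcal J_0$ is the projection of $\mathcal L$. By taking complements, the part of $\mathcal L_0^\perp$ in $\mathcal J_0$ is $\mathcal L^\perp\cap\mathcal J_0$, and its part in $\mathcal J_1$ is the projection of $\mathcal L^\perp$.

(ii) Consider the problem with affine spaces $x^*+\mathcal L_0$ and $s^*+\mathcal L_0^\perp$. It is strictly feasible: add to $x^*$ the $\mathcal J_0$-component of $x^0-x^*$, and add to $s^*$ the $\mathcal J_1$-component of $s^0-s^*$. Hence it has a unique central pair $(z,z^{-1})$. The automorphism $Q_{f-\bar f}$ preserves this problem, so $z\in\mathcal J_1\oplus\mathcal J_0$.

Take $p=z^{-1/2}$. The map $Q_p$ preserves the Peirce spaces and commutes with $T_\sigma$, so in the new variables $z=e$. Then $(f-x^*)+\bar f\in\mathcal L_0$, and (i) gives $\bar f\in\mathcal L_0$ and $f-x^*\in\mathcal L$. In the same way, $f\in\mathcal L_0^\perp$ and $\bar f-s^*\in\mathcal L^\perp$. □

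We work in these variables. To a strictly feasible pair we attach
$$
\sigma=\sqrt\mu,\qquad \hat x=T_\sigma x,\qquad \hat s=\bar T_\sigma s,\qquad h=\hat x+\hat s-2e .
$$
Then $\langle\hat x,\hat s\rangle=r$. Since $\hat x-f\in\mathcal L_\sigma$ and $\hat s-\bar f\in\mathcal L_\sigma^\perp$,
$$
\hat x=f+P_\sigma(e+h),\qquad \hat s=\bar f+(I-P_\sigma)(e+h). \tag{4.1}
$$

**Lemma 4.4.** *If $\mu\to0$ and $q\to0$ along a sequence of strictly feasible pairs, then $h\to0$.*

*Proof.* The points $x_\sigma=f+P_\sigma e$ and $s_\sigma=\bar f+(I-P_\sigma)e$ tend to $e$. Since $\hat x-x_\sigma$ is orthogonal to $\hat s-s_\sigma$,
$$
\langle\hat x,s_\sigma\rangle+\langle x_\sigma,\hat s\rangle=r+\langle x_\sigma,s_\sigma\rangle\to2r .
$$
So $(\hat x,\hat s)$ is bounded, and every limit point $(x,s)$ has $\operatorname{Tr}(x+s)=2r$. From $q\to0$ we get $Q_{x^{1/2}}s=e$, that is, $s=x^{-1}$. Thus $\sum_i(\lambda_i(x)+1/\lambda_i(x))=2r$, which forces $x=s=e$. □

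We split $\mathcal J$ orthogonally as $\mathcal V\oplus\mathcal J_{1/2}\oplus\mathcal W$, where
$$
\mathcal V=(\mathcal L_0\cap\mathcal J_0)\oplus(\mathcal L_0^\perp\cap\mathcal J_1),\qquad \mathcal W=(\mathcal L\cap\mathcal J_1)\oplus(\mathcal L^\perp\cap\mathcal J_0).
$$
Small moves from $(f,\bar f)$ along the two summands of $\mathcal W$ stay optimal. Hence $\mathcal W=\{0\}$ when the optimal pair is unique. For $t\in(0,1]$ with $\rho(t)>0$, let $M(t)$ be the operator that multiplies
$$
\mathcal V\ \text{ by }\ \frac{1-t(2-\theta)}{\rho(t)},\qquad \mathcal J_{1/2}\ \text{ by }\ \frac{1-t}{\sqrt{\rho(t)}},\qquad \mathcal W\ \text{ by }\ 1-t\theta. \tag{4.2}
$$
Note that $\|M(t)\|\le1/\rho(t)$ and that $M(t^*)$ vanishes on $\mathcal V$. The next lemma shows that $M(t)$ is the linearization of one step.

**Lemma 4.5.** *There are $\varepsilon_0,C>0$, independent of $t$, with the following property. If $\|h\|+\sigma\le\varepsilon_0\rho(t)$, then the step of size $t$ is admissible and*
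$$
\|h'-M(t)h\|\le C(\|h\|^2+\sigma)/\rho(t).
$$

*Proof.* Write $R=\|h\|^2+\sigma$, $\xi=P_0h$, $\chi=h-\xi$ and $\rho=\rho(t)$. By (4.1),
$$
\hat x=e+\xi+O(R),\qquad \hat s=e+\chi+O(R).
$$
Differentiating $Q_ws=x$ at $(e,e)$ shows that the NT point of this pair satisfies
$$
\hat w=e+\tfrac12(\xi-\chi)+O(R),\qquad Q_{\hat w}=I+L_{\xi-\chi}+O(R).
$$
By (3.4), the rescaled step is $t(d_x,d_s)$, where $d_x\in\mathcal L_\sigma$, $d_s\in\mathcal L_\sigma^\perp$ and $d_x+Q_{\hat w}d_s=2(\theta\hat w-\hat x)$. This first gives $d_s=-2(1-\theta)f+O(\|h\|+\sigma)$. Substituting this into the term $(Q_{\hat w}-I)d_s$ yields
$$
d_x+d_s=-2(1-\theta)e+\Lambda(\xi-\chi)-2\xi+O(R),\qquad \Lambda=\theta I+2(1-\theta)L_f .
$$
Since $\Lambda$ commutes with $P_0$, projecting gives
$$
\begin{aligned}
\hat x+td_x&=f+\rho\bar f+(I-2tI+t\Lambda)\xi+O(R),\\
\hat s+td_s&=\rho f+\bar f+(I-t\Lambda)\chi+O(R).
\end{aligned}
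$$

The new rescaled pair is obtained by applying $T_{\sigma'/\sigma}$ and $\bar T_{\sigma'/\sigma}$ to these two points. We have $q=O(R)$ and $R\le\varepsilon_0\rho$, so (3.2) gives $(\sigma'/\sigma)^2=\rho\,(1+O(R/\rho))$. Hence $T_{\sigma'/\sigma}=(I+O(R/\rho))T_{\sqrt\rho}$, where $\|T_{\sqrt\rho}\|\le1/\rho$. The same holds for $\bar T$.

The eigenvalues of $\Lambda$ on $\mathcal J_1,\mathcal J_{1/2},\mathcal J_0$ are $2-\theta,1,\theta$. Comparing with (4.2) on each Peirce space, we find
$$
\hat x'=e+M(t)\xi+O(R/\rho),\qquad \hat s'=e+M(t)\chi+O(R/\rho).
$$
Adding these proves the estimate. Both points are within $O(\varepsilon_0)$ of $e$. For small $\varepsilon_0$ they are interior and $\lambda_r(u')\ge\theta$, so the step is admissible. □

**Lemma 4.6.** *Let $\tau\ne1/4$. If $\|h\|+\sigma$ is sufficiently small, then the whole schedule (S1) is admissible.*

*Proof.* The operator $M_j=M(t_j)^jM(t^*)$ vanishes on $\mathcal V$. Moreover,
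$$
\frac{(1-t_j)^2}{\rho(t_j)}=1-\frac{t_j(2\theta-t_j)}{\rho(t_j)}\le1-\frac{\bar t^{\,2}}{4\sqrt j},\qquad 1-t_j\theta\le1-\frac{\bar t\theta}2 .
$$
Therefore $\|M_j\|\to0$.

On (S1), $\rho(t)$ is bounded away from zero. Thus every step covered by Lemma 4.5 multiplies $\|h\|+\sigma$ by at most a constant. Applying that lemma $j+1$ times gives a constant $K\ge2$, independent of $j$, with the following property. If $\|h\|+\sigma\le K^{-j}$ at the start of block $j$, then the block is admissible and ends with
$$
\|h_{\rm end}\|\le\|M_j\|\,\|h\|+K^j(\|h\|^2+\sigma).
$$

Choose $j_0$ such that, for all $j\ge j_0$, both $\|M_j\|$ and $2K^{-j}$ are at most $K^{-2}/2$, and $\rho(t_j)^{j/2}\le K^{-4}$. For such $j$, the bounds
$$
\|h\|\le K^{-2j},\qquad \sigma\le K^{-4j}
$$
at the start of block $j$ imply the corresponding bounds at the start of block $j+1$. If the initial $\|h\|+\sigma$ is small enough, Lemma 4.5 shows that the finitely many earlier blocks are admissible and that these bounds hold at $j_0$. □

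**Lemma 4.7.** *If $\|h\|+\sigma$ is sufficiently small, then:*

*(i) the whole schedule (S2) is admissible, provided that $\tau=1/4$, or that $\tau<1/4$ and $\mathcal J_{1/2}=\{0\}$;*

*(ii) the whole schedule (S3) is admissible, provided that $\tau=1/4$ and $\mathcal W=\{0\}$.*

*Proof.* Put $\pi_j=\rho(t_j)$ and $M_j=M(t_j)M(t^*)$. Note that $\rho(t^*)=\theta/(2-\theta)\le1/3$. Two applications of Lemma 4.5 give constants $\varepsilon_1,K>0$ such that block $j$ is admissible whenever $\|h\|+\sigma\le\varepsilon_1\pi_j$ at its start, and then
$$
\|h_{\rm end}\|\le\|M_j\|\,\|h\|+\frac{K(\|h\|^2+\sigma)}{\pi_j},\qquad \sigma_{\rm end}\le\sigma\sqrt{\pi_j/3}.
$$
The operator $M_j$ vanishes on $\mathcal V$ and has norm at most $1-t^*\theta$ on $\mathcal W$. If $\tau=1/4$, then $\rho(t)=1-t$, and $M_j$ multiplies $\mathcal J_{1/2}$ by $\sqrt{\pi_j/3}<2/3=1-t^*\theta$. Below, $\nu>0$ is a sufficiently small constant.

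(i) Let $\gamma=1-\theta/2$. Then $\|M_j\|\le1-t^*\theta<\gamma$. Also $\sqrt{\gamma/3}\le\gamma^2$, because $\gamma\ge3/4$. If $\|h\|\le\nu\pi_j$ and $\sigma\le\nu^2\pi_j^2$, then
$$
\|h_{\rm end}\|\le(1-t^*\theta+2K\nu)\nu\pi_j\le\nu\pi_{j+1},\qquad \sigma_{\rm end}\le\nu^2\pi_{j+1}^2 .
$$

(ii) Here $\|M_j\|\le\sqrt{\pi_j/3}$ and $\pi_{j+1}=\pi_j^{7/6}$. If $\|h\|\le\nu\pi_j^{3/2}$ and $\sigma\le\nu^2\pi_j^3$, then
$$
\|h_{\rm end}\|\le(3^{-1/2}+2K\nu)\nu\pi_j^2\le\nu\pi_{j+1}^{3/2},\qquad \sigma_{\rm end}\le\nu^2\pi_j^{7/2}=\nu^2\pi_{j+1}^3 .
$$

Both claims follow by induction on $j$. □

We can now state the upper bounds.

**Theorem 4.8.** *Let $\tau,\beta\in(0,1)$ and $(x^0,s^0)\in\mathcal N$. On every problem, Algorithm 1 stops within $O(\sqrt r\log(\mu_0/\varepsilon))$ iterations, with a constant depending only on $\tau$ and $\beta$. For a fixed strictly complementary problem and starting point, the number of iterations as $\varepsilon\to0$ is also at most:*

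*(i) $(1+o(1))\log(1/\varepsilon)/\log(1/\rho_*(\tau))$ with (S1), if $\tau\ne1/4$;*

*(ii) $O(\sqrt{\log(1/\varepsilon)})$ with (S2), if $\tau=1/4$, or if $\tau<1/4$ and $\mathcal K=\mathbb R^r_+$;*

*(iii) $O(\log\log(1/\varepsilon))$ with (S3), if $\tau=1/4$ and the optimal pair is unique.*

*Proof.* On each schedule, $\rho(t)$ is bounded by a constant less than one that depends only on $\tau$. At most half of the first $k$ steps belong to Step 3. The global bound now follows from Lemma 4.2 and (3.4).

For the other bounds, run the algorithm without its stopping test, and suppose that Step 4 ends for every $i$. By Lemma 4.2, $\mu$ and $q$ tend to zero along the points at which Step 4 is entered. So does $h$, by Lemma 4.4. For large $i$ this contradicts Lemma 4.6 or Lemma 4.7, where we use that $\mathcal J_{1/2}=\{0\}$ for $\mathcal K=\mathbb R^r_+$.

Hence the algorithm eventually follows its schedule forever, with $\mu'\le\rho(t)\mu$ at each step. In (S1), the entries $t^*$ have density zero and $\rho(t_j)\to\rho_*(\tau)$. Thus $\limsup_k\mu_k^{1/k}\le\rho_*(\tau)$, which proves (i). The first $j$ blocks of (S2) multiply $\mu$ by at most $(1-\theta/2)^{j(j+1)/2}$, and those of (S3) by at most $2^{-(7/6)^j}$. This proves (ii) and (iii). □

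Every strictly feasible LO pair is strictly complementary by the Goldman-Tucker theorem, so (ii) covers all of them.

## 5 Lower Bounds

The multiplier on $\mathcal J_{1/2}$ in (4.2) exceeds one when $t>2\theta$, which explains the value $\rho_*(\tau)$ for $\tau<1/4$. This alone is not a lower bound, because a run may move far from the central path and use $\alpha_1\neq\alpha_2$. We therefore construct self-dual problems on which every step can be computed exactly.

Let $\mathcal J$ be the product of $n$ copies of the second-order cone algebra $\mathbb R\times\mathbb R^3$, so that $r=2n$. In one factor, $(x_0,\bar x)$ has eigenvalues $x_0\pm\|\bar x\|_2$, and $\langle x,s\rangle=2x^Ts$. For scalars $a,b,\zeta$ define
$$
X(a,b,\zeta)=\Big(\frac{a+b}2,\ \zeta,\ \frac{a-b}2,\ \zeta\Big),\qquad \Pi=\operatorname{diag}(1,1,-1,-1).
$$
The map $\Pi$ is an algebra automorphism, and
$$
\det X(a,b,\zeta)=ab-2\zeta^2,\qquad \langle X(a,b,\zeta),\Pi X(\tilde a,\tilde b,\tilde\zeta)\rangle=a\tilde b+b\tilde a. \tag{5.1}
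$$
We apply $X$ and $\Pi$ factorwise when $a,b,\zeta\in\mathbb R^n$. Let $\mathbf 1$ be the all-one vector. For a subspace $U\subseteq\mathbf 1^\perp$, consider
$$
\min\{\mathbf 1^Tb:\ x=X(a,b,\zeta)\in\mathcal K,\ \ a\in\mathbf 1+U,\ \ b\in U^\perp,\ \ \zeta\in\mathbb R^n\}. \tag{$P_U$}
$$

Here $\dim\mathcal L=2n$, and (5.1) gives $\Pi\mathcal L=\mathcal L^\perp$. The cost vector is $\Pi x^*$, where $x^*=X(\mathbf 1,0,0)$. So the dual feasible set is the image of the primal one under $\Pi$. The pair $(e,e)$ is feasible, with $a=b=\mathbf 1$ and $\zeta=0$. The pair $(x^*,\Pi x^*)$ is optimal and sums to $e$, so the problem is strictly complementary. If $U=\{0\}$, this optimal pair is unique.

Call a strictly feasible pair *symmetric* if $s=\Pi x$. It then has $\mu=\mathbf 1^Tb/n$. Within one factor we drop the factor index, and write $u_1\ge u_2$ for the eigenvalues of $u$ and $g_1,g_2$ for the corresponding eigenvalues of $g$.

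**Lemma 5.1.** *An admissible step maps a symmetric pair to a symmetric pair. In each factor,*
$$
\mu(u_1^2+u_2^2)=2ab,\qquad \sqrt\mu\,(u_1-u_2)=2|\zeta|,\qquad a\Delta b+b\Delta a=\mu(u_1g_1+u_2g_2). \tag{5.2}
$$
*If $\zeta=0$, then $\zeta'=0$. If $\zeta>0$ and $u_1>\theta$, then, with $\eta=(\theta-u_2)^+$,*
$$
\frac{\zeta'}\zeta=1-\alpha_1-\frac{(\alpha_2-\alpha_1)\eta}{u_1-u_2}\ \ge\ (1-\alpha_1)\Big(1-\frac\eta{u_1-u_2}\Big). \tag{5.3}
$$

*Proof.* System (3.1) has a unique solution. It is equivariant under algebra automorphisms and under the exchange of primal and dual. The map $(x,s)\mapsto(\Pi s,\Pi x)$ preserves the problem and fixes the current pair, so $\Delta s=\Pi\Delta x$. If $\zeta=0$ in some factor, the same argument with the automorphism $\operatorname{diag}(1,-1,1,-1)$ of that factor gives $\Delta\zeta=0$.

In each factor, $\operatorname{Tr}v^2=\langle x,s\rangle=2ab$ and $\det v=\sqrt{\det x\det s}=ab-2\zeta^2$. This gives the first two identities. Taking the inner product of (3.1) with $v$ and with $v^{-1}$ in that factor gives
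$$
\langle s,\Delta x\rangle+\langle x,\Delta s\rangle=2\mu\langle u,g\rangle,\qquad \langle x^{-1},\Delta x\rangle+\langle s^{-1},\Delta s\rangle=2\langle u^{-1},g\rangle .
$$
By (5.1), the first of these is the third identity in (5.2). Since $x^{-1}=\nabla\log\det x$, the second reads
$$
a\Delta b+b\Delta a-4\zeta\Delta\zeta=\mu(u_2g_1+u_1g_2).
$$
Subtracting gives $4\zeta\Delta\zeta=\mu(u_1-u_2)(g_1-g_2)$. For $\zeta>0$ this means $\Delta\zeta/\zeta=(g_1-g_2)/(u_1-u_2)$. When $u_1>\theta$, we have $g_1=\alpha_1(\theta-u_1)$ and $g_2=\alpha_1(\theta-u_2)+(\alpha_2-\alpha_1)\eta$. Together with $\alpha_2\le1$, this gives (5.3). □

Feasibility requires $2\zeta^2<ab$. Thus the gap can only be small when $\zeta$ is small, and (5.3) limits how fast $\zeta$ can decrease.

**Lemma 5.2.** *Let $\tau<1/4$, $U=\{0\}$ and $n\ge400\beta/\tau$. Start at a symmetric pair in $\mathcal N$ with $a=b=\mathbf 1$ and $\zeta=\zeta_0\mathbf 1$, where $\zeta_0>0$. Then every run satisfies*
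$$
\mu_k\ge\zeta_0^{\,2(1-\theta)/\theta}\,(1-2\theta)^{2k}.
$$

*Proof.* By permutation symmetry, all factors remain equal. Hence $a=1$, $b=\mu$, $u_1^2+u_2^2=2$ and $u_1\ge1$. Membership in $\mathcal N$ gives $\eta\le\theta\sqrt{\beta/n}\le\theta^2/20$.

Put $\delta=1-2\theta$ and $y=1-\theta(u_1+u_2)\in[\delta,1)$. We claim that an admissible step from a point with $\zeta>0$ has $\zeta'>0$ and
$$
(\zeta'/\zeta)^{1+\delta}\ge\delta^{1-\delta}(\mu'/\mu)^\delta. \tag{5.4}
$$

If $\eta>0$, then $u_2<1/2$, and so
$$
u_1-\theta>\frac{\sqrt7-1}2>\frac45,\qquad u_1+u_2<\frac{1+\sqrt7}2 . \tag{5.5}
$$
In that case $1-\eta/(u_1-u_2)=(1+\eta/(u_1-\theta))^{-1}\ge\exp(-5\eta/4)$, and this bound is trivial when $\eta=0$. By (3.2),
$$
\frac{\mu'}\mu+y=(1-\alpha_1)(1+y)+(\alpha_2-\alpha_1)u_2\eta\le(1-\alpha_1)(1+y)\exp(\eta/2).
$$
Combining these estimates with (5.3) eliminates both step sizes:
$$
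\frac{\zeta'}\zeta\ge\exp(-7\eta/4)\,\frac{\mu'/\mu+y}{1+y}.
$$
The weighted arithmetic-geometric mean inequality gives
$$
\frac{\mu'}\mu+y\ge(1+\delta)\Big(\frac{\mu'}{\delta\mu}\Big)^{\delta/(1+\delta)}y^{1/(1+\delta)} .
$$
Therefore (5.4) holds provided that $\phi(y)\ge7\eta/4$, where
$$
\phi(y)=\frac{\log(y/\delta)}{1+\delta}-\log\frac{1+y}{1+\delta}.
$$
We have $\phi(\delta)=0$, and on $[\delta,1]$,
$$
\frac{d\phi}{dy}=\frac{1-\delta y}{(1+\delta)y(1+y)}\ge\frac\theta2 .
$$
Hence $\phi(y)\ge\theta^2(2-u_1-u_2)/2\ge0$, which settles the case $\eta=0$. If $\eta>0$, then (5.5) gives
$$
\phi(y)\ge\frac{3-\sqrt7}4\,\theta^2>\frac7{80}\,\theta^2\ge\frac74\,\eta .
$$
This proves (5.4).

Now multiply (5.4) over $k$ steps. Since $\mu_0=1$ and $\zeta<\sqrt\mu$ at every iterate,
$$
(\sqrt{\mu_k}/\zeta_0)^{1+\delta}\ge\delta^{(1-\delta)k}\mu_k^\delta .
$$
Solving for $\mu_k$ proves the lemma. □

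We turn to $\tau=1/4$. Since $\lambda(\frac12-\lambda)\le\frac1{16}$, equation (3.2) becomes
$$
\frac{\mu'}\mu=1-\alpha_1-\alpha_1q+E,\qquad E\le\frac{1-\alpha_1}8. \tag{5.6}
$$
The progress of a step is now limited by the distance from the central path.

**Lemma 5.3.** *Let $\tau=1/4$. If a factor of a symmetric pair has $\zeta>0$ and $u_1\ge1/\sqrt2$, then every admissible step has $\zeta'\ge q\zeta/12>0$ in that factor.*

*Proof.* From $\mu'>0$ and (5.6) we get $q<(1-\alpha_1)(\frac98+q)\le3(1-\alpha_1)$. Also $1-\eta/(u_1-u_2)\ge1-\theta/u_1>1/4$. Now apply (5.3), and note that $q>0$ because $u_1\ne u_2$. □

In the next example, $q$ cannot decrease faster than geometrically, whatever the step sizes.

**Lemma 5.4.** *Let $\tau=1/4$, $n=8$ and $U=\mathbf 1^\perp$. Start at a symmetric pair sufficiently close to $(e,e)$, with $a_2>a_3$, $\zeta_1>0$ and $\zeta_2=\dots=\zeta_8=0$. Then there is a constant $C$ such that every run has $\mu_k\ge\exp(-Ck^2)$ for all $k\ge1$.*

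*Proof.* Here $b=\mu\mathbf 1$ and $\sum_ia_i=8$. For $i\ge2$, the value $\zeta_i$ remains zero, and both eigenvalues of $u$ in factor $i$ equal $\sqrt{a_i}$. We reserve $u_1,u_2,\eta$ for the first factor and put $z=\zeta_1/\sqrt\mu$. Strict feasibility gives $2z^2<a_1<8$, so $z<2$. We show by induction that all iterates satisfy
$$
z>0,\qquad a_1\ge\frac12,\qquad a_i\ge\frac14+\frac z{24}\quad(i\ge2). \tag{5.7}
$$

This holds at the start. Assume it at the current iterate. Then $u_1\ge\sqrt{a_1}\ge1/\sqrt2$, so $z'>0$ by Lemma 5.3. Only $u_2$ can lie below $\theta=1/2$, and hence $E=(\alpha_2-\alpha_1)u_2\eta/8$. From (5.2) and (5.6), with $D=1-\alpha_1+\alpha_1q-E$,
$$
a_1'=Da_1+\alpha_1\frac{u_1+u_2}2+(\alpha_2-\alpha_1)u_2\eta,\qquad a_i'=\Psi(a_i):=Da_i+\alpha_1\sqrt{a_i}\quad(i\ge2).
$$

Since $0<a_1<8$, the first formula gives
$$
a_1'\ge(1-\alpha_1)a_1+\alpha_1\Big(\frac{u_1+u_2}2-u_2\eta\Big).
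$$
If $\eta=0$, the bracket is at least $1/2$. If $\eta>0$, it equals $u_1/2+u_2^2$, which is at least $1/2$ because $u_1\ge\sqrt{1-u_2^2}\ge1-u_2^2$. So $a_1'\ge1/2$.

Next, the equality in (5.3) and $2z=u_1-u_2\ge\eta$ give $z'\sqrt{\mu'/\mu}\le z-\alpha_2\eta/2$. By (3.3), $1-\sqrt{\mu'/\mu}\le2\alpha_1$. Since $0<z'<2$, it follows that
$$
z'\le z-\alpha_2\eta/2+4\alpha_1. \tag{5.8}
$$
By (5.6), on the interval $(0,8]$,
$$
\frac{d\Psi}{da}\ge\frac78(1-\alpha_1)+\frac{\alpha_1}{2\sqrt8}\ge\frac16. \tag{5.9}
$$
Put $l=\frac14+\frac z{24}\in[\frac14,\frac13]$. Then $\sqrt l-l\ge\frac16$ and $El\le\alpha_2\eta/48$. For $i\ge2$, inequalities (5.9) and (5.8) give
$$
a_i'\ge\Psi(l)\ge l+\frac{\alpha_1}6-\frac{\alpha_2\eta}{48}\ge\frac14+\frac{z'}{24}.
$$
This proves (5.7).

By (5.9), each step multiplies $a_2-a_3$ by at least $1/6$. Moreover,
$$
q=\frac{\|u-e\|^2}{32}\ge\frac{(\sqrt{a_2}-\sqrt{a_3})^2}{32}\ge\frac{(a_2-a_3)^2}{512}.
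$$
So the $j$th iterate has $q\ge c_0\,36^{-j}$, where $c_0>0$ depends only on the start. Let $\zeta_1^0$ be the initial value of $\zeta_1$. Lemma 5.3 and $z<2$ now yield
$$
2\sqrt{\mu_k}\ge\zeta_1^0\prod_{j=0}^{k-1}\frac{c_0\,36^{-j}}{12},
$$
which proves the lemma. □

Together these results show that Theorem 4.8 cannot be improved over the three classes in the table of Section 1.

**Theorem 5.5.** *Let $\tau,\beta\in(0,1)$. In each case below, there are a strictly complementary second-order cone problem, a starting point in $\mathcal N$ and a constant $C>0$ such that every run obeys the stated bound for all $k\ge1$. The starting point can be taken arbitrarily close to the central path.*

*(i) For $\tau\ne1/4$: $\mu_k\ge C^{-1}\rho_*(\tau)^k$, on a problem with a unique optimal pair.*

*(ii) For $\tau=1/4$: $\mu_k\ge\exp(-Ck^2)$, on a problem of rank $16$.*

*(iii) For $\tau=1/4$: $\mu_k\ge\exp(-C3^k)$, on a problem of rank $2$ with a unique optimal pair.*

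*Proof.* For $\tau<1/4$, part (i) is Lemma 5.2 with small $\zeta_0$. For $\tau>1/4$, take $n=1$ and $U=\{0\}$, and start at $(e,e)$. By Lemma 5.1, $u=e$ at every iterate. Then (3.2) gives $\mu'/\mu=\rho(\alpha_1)\ge2\theta-1$. Part (ii) is Lemma 5.4.

For (iii), take $n=1$ and $U=\{0\}$. Start at the symmetric pair with $a=b=1$ and small $\zeta=\zeta_0>0$. With $z=\zeta/\sqrt\mu$, equation (5.2) gives $u_1\ge1$ and $q=1-\sqrt{1-z^2}\ge z^2/2$. Lemma 5.3 gives $\zeta'/\zeta\ge z^2/24$, and (5.6) gives $\mu'/\mu\le9/8$. Hence $z'/6\ge(z/6)^3$, and the $j$th iterate has $z/6\ge(\zeta_0/6)^{3^j}$. Therefore
$$
\sqrt{\mu_k}\ge\zeta_0\prod_{j=0}^{k-1}(\zeta_0/6)^{2\cdot3^j}\ge(\zeta_0/6)^{3^k}. \qquad\square
$$

## 6 Concluding Remarks

We have determined the best worst-case dependence on $\varepsilon$ that step sizes in $(0,1]^2$ can give the method of [7] on strictly complementary problems. The factor $\log(1/\varepsilon)$ can be reduced to a smaller order on all such problems exactly when $\tau=1/4$. For smaller $\tau$, the obstruction lies in the Peirce space $\mathcal J_{1/2}$. It is absent in LO, so experiments on LO problems, such as those in [7], cannot reveal it.

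The speed-up depends on the square-root direction. With the right-hand sides $(\tau\mu e-v^2)^\pm$ and the neighborhood $\|(\tau\mu e-v^2)^+\|\le\beta\tau\mu$ of the basic Ai-Zhang method, step sizes in $(0,1]$ always give
$$
\mu'\ge\frac1r\sum_i\min\{\lambda_i(v^2),\tau\mu\}\ge(1-\beta)\tau\mu .
$$
That method is therefore at best linearly convergent on every problem.

Our lower bounds use special starting points, and we make no claim about typical ones. We also do not know whether the bound $O(\sqrt{\log(1/\varepsilon)})$ is optimal for LO.
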